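# AUDITED PARTIAL IDENTIFICATION WITHOUT OBSERVED TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If only rewards are missing from a log, the identification width of a policy contrast is a sum over state–action cells, and each audit removes a known term. If next states can also be missing, the gain from an audit depends on its outcome and need not be submodular. We determine how much additivity remains. For every rectangular model of a finite discounted MDP and every contrast, we construct pre-audit cell scores that bound the gain from any audit set, whatever it reveals. Their total exceeds the sharp width $W$ by a factor $O((1+h)k^2)$. Here $h$ is the expected number of ambiguous transitions before a geometric stopping time, and $k=1+\log(1/W)/\log(2+1/h)$. The same factor controls an explicit sum of local cell widths. It equals one when transitions are observed, which recovers the known theorem, and it is $O((1+h)k)$ for a single policy. The scores give a deterministic sequential design that comes within these factors of an auditor who knows every outcome beforehand, allowing a constant-factor slack in width. No factor depends on the number of cells or policies. Matching examples show that both orders are optimal.

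## 1 INTRODUCTION

**Motivation.** Anonymous (2026), cited below as API, studies off-policy evaluation with rewards missing not at random. Suppose that transitions are observed, the log covers the target policies, and reward means range independently over intervals of lengths $\Delta_x$. API's main theorem (Theorem 4 there) shows that auditing a set $A$ leaves contrast width

$$\sum_{x\notin A}|c_x|\Delta_x, \tag{1}$$

where $c_x$ is the occupancy contrast. Because the audit outcomes do not appear in (1), knowing them in advance would not help the designer.

Dropout often hides the next state together with the reward. For that case, API's Appendix F gives the sharp interval for one policy and a counterexample to additivity. It gives no width formula for contrasts and no audit guarantee. We supply both, up to factors of optimal order.

**Main research questions.** When transitions are only partially identified:

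- **Q1.** How far is the sharp width from a sum of cell contributions?
- **Q2.** Can an auditor compete with one who already knows the outcomes?
- **Q3.** Is comparing policies harder than evaluating one?

**Main result: additivity up to a sharp factor.** Let $\tau$ bound the ambiguous probability mass in each transition row, and let $\gamma$ be the discount factor. For $\varepsilon\in(0,1]$, put

$$h=\frac{\gamma\tau}{1-\gamma},\qquad k(\varepsilon)=1+\frac{\log(1/\varepsilon)}{\log(2+1/h)},\qquad \lambda(\varepsilon)=\min\Big\{1+\frac{5h}{\varepsilon},\ 88(1+h)k(\varepsilon)^2\Big\}, \tag{2}$$

with $k=1$ when $h=0$. Consider a contrast whose coefficients have $\ell_1$ norm at most one, and let $W$ be its sharp width. Theorem 4 provides scores $s_x\ge0$, fixed before auditing, such that

$$\text{width removed by auditing }A\ \le\ \sum_{x\in A}s_x,\qquad W\le\sum_xs_x\le\lambda(W)W \tag{3}$$

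for every set $A$ and every outcome.

**Corollary 1 (Observed transitions).** *If $h=0$, then $s_x=|c_x|\Delta_x$, and the width after auditing $A$ is exactly (1).*

**Corollary 2 (Competing with hindsight).** *Let $\mathrm{OPT}_\varepsilon$ be the least cost of an audit set that leaves width at most $\varepsilon$ under the true outcomes. One deterministic sequential design reaches width at most $(1+\eta)\varepsilon$ at cost at most*

$$(1+1/\eta)\,\lambda(\varepsilon)\,\mathrm{OPT}_\varepsilon, \tag{4}$$

*simultaneously for all true models, all $\varepsilon\in(0,1]$, and all $\eta>0$.*

Theorem 6 gives matching lower bounds in $h$, $\varepsilon$, and $\eta$. All proofs are in Appendix B.

**Nonadditivity by hand: two cells.** Ignore discounting and let the value be $p_1p_2$, with both factors in $[0,1]$. The width is one. Auditing the first cell removes $1-p_1$, which can be anything from zero to one. Each score in (3) must therefore be at least one, and the total is at least $2W$. The theorem limits this overcounting in an arbitrary MDP, even when cancellation between policies makes $W$ very small.

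**Why the design must be sequential.** Suppose an initial cell has an unrestricted transition to $n$ absorbing states, each with an unknown reward. If the true transition is deterministic, two audits identify the value. A plan fixed in advance keeps the full width whenever it omits the state actually reached. Such a plan cannot satisfy a version of (4) that is free of $n$.

**Contribution and procedure.** We remove the observed-transition and coverage assumptions from the additivity theorem and find the order of the resulting loss. The main step perturbs the model at random and continues the expected contrast analytically in the perturbation rate. This gives a bound linear in $h$, where general results on low-degree polynomials give a quadratic one. Algorithm 1 distributes its budget according to the scores and recomputes them after each audit.

## 2 Related Work

**Missing outcomes and shared uncertainty.** Wang et al. (2025) and Wei et al. (2026) point-identify policy values under additional restrictions on nonignorable missingness. Guerdan et al. (2024) show how common uncertainty cancels in policy comparisons, and API connects that cancellation to audits. Robust dynamic programming gives the endpoints for one policy (Iyengar, 2005; Nilim & El Ghaoui, 2005). Comparing two policies under a shared rectangular kernel is coNP-hard (Engelen et al., 2026).

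**Choosing what to observe.** Maringgele & Etesami (2026) select causal experiments by their worst-case remaining width. Our benchmark is the best selection for the realized outcomes, as in the priced-information model of Charikar et al. (2002). Appendix A identifies the techniques we borrow.

## 3 Setup and Assumptions

**Environment and policy value.** The MDP has a finite cell set $\mathcal X$ of state–action pairs, a known initial law $\nu$, and a discount $\gamma\in(0,1)$. Cell $x$ has parameter $\theta_x=(r_x,P_x)$, where $r_x\in[0,1]$ is its mean reward and $P_x$ is its next-state law.

For stationary policies $\pi_1,\dots,\pi_J$, let $v_j^\theta$ be the discounted state value and $d_j^\theta$ the normalized cell occupancy. The normalized values and the target contrast are

$$V_j(\theta)=(1-\gamma)\nu^\top v_j^\theta\in[0,1],\qquad T(\theta)=\sum_ja_jV_j(\theta),\qquad \|a\|_1\le1.$$

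Any other contrast can be rescaled.

**Assumption 1 (Shared rectangular completion).** *The parameters compatible with the observations form a product $\Theta=\prod_x\Theta_x$ of nonempty compact convex sets. All policies use the same $\theta\in\Theta$.*

**Ambiguous transitions.** Fix $\tau\in[0,1]$ such that

$$\sum_{s'}\min_{\theta_x\in\Theta_x}P_x(s')\ge1-\tau\quad\text{for every }x.$$

The choice $\tau=1$ is always valid. We can write

$$P_x=(1-\tau)P_x^0+\tau\widetilde P_x, \tag{5}$$

where $P_x^0$ is a fixed probability vector and $\widetilde P_x$ is a probability vector affine in $\theta_x$. Three kinds of cell may occur together:

- If only the reward is missing, then $\Theta_x=[\ell_x,u_x]\times\{P_x\}$ and the cell permits $\tau=0$.
- If reward and next state are missing jointly, API's model has response rate $\rho_x$ and selection-odds bound $\Gamma$. The nonrespondent law has density at least $1/\Gamma$ relative to the respondent law, so the cell permits $\tau=(1-\rho_x)(1-1/\Gamma)$.
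- If the log never visits $x$, then $\Theta_x$ may be unrestricted. Auditing such a cell means running a new experiment.

**What an audit reveals.** As in API's theorem, an exact audit identifies the parameter of a cell. The sharp widths before and after auditing $A$ with outcome $\theta_A$ are

$$W=\max_\Theta T-\min_\Theta T,\qquad W(A,\theta)=\max\{T(\theta')-T(\theta''):\theta',\theta''\in\Theta,\ \theta'_A=\theta''_A=\theta_A\}.$$

Earlier audits are included by shrinking the sets $\Theta_x$. This preserves Assumption 1 and (5). Section 5 also allows inexact audits.

## 4 OPE WITHOUT OBSERVED TRANSITIONS

The local width of cell $x$ at a completion $\theta$ is

$$g_x(\theta)=\max_{\Theta_x}\psi_x^\theta-\min_{\Theta_x}\psi_x^\theta,\qquad \psi_x^\theta(r,P)=\sum_ja_jd_j^\theta(x)\,(r+\gamma Pv_j^\theta). \tag{6}$$

Set $G=\max_{\theta\in\Theta}\sum_xg_x(\theta)$. The sum over policies is taken before the range, so shared uncertainty cancels in (6). With observed transitions, $g_x=|c_x|\Delta_x$, where $c_x=\sum_ja_jd_j(x)$.

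Call a vector $s\ge0$ *valid* if

$$W-W(A,\theta)\le\sum_{x\in A}s_x\quad\text{for all }A\subseteq\mathcal X,\ \theta\in\Theta. \tag{7}$$

Taking $A=\mathcal X$ shows that every valid vector has total at least $W$. If $W=0$, then $G=0$ and $s=0$ is valid. We assume $W>0$ from now on.

### 4.1 SINGLE-POLICY VALUES

Let $T$ be one policy value, and write $B_x(\theta,v)=r_x+\gamma P_xv$. Rectangular robust policy evaluation gives completions $\theta^\pm$ whose values satisfy $v^-\le v^\theta\le v^+$ for every $\theta\in\Theta$. In each cell, $\theta^+$ maximizes $B_x(\cdot,v^+)$ and $\theta^-$ minimizes $B_x(\cdot,v^-)$ (Iyengar, 2005; Nilim & El Ghaoui, 2005). Define

$$\begin{aligned}
s_x^\uparrow(\theta)&=d^\theta(x)\big\{B_x(\theta^+,v^+)-B_x(\theta,v^+)+\gamma\tau\widetilde P_x(v^+-v^\theta)\big\},\\
s_x^\downarrow(\theta)&=d^\theta(x)\big\{B_x(\theta,v^-)-B_x(\theta^-,v^-)+\gamma\tau\widetilde P_x(v^\theta-v^-)\big\},
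\end{aligned}$$

where $\widetilde P_x$ is evaluated at $\theta$.

**Proposition 3 (Explicit scores for one policy).** *The scores $s_x=s_x^\uparrow(\theta^-)+s_x^\downarrow(\theta^+)$ are valid. Both $\sum_xs_x$ and $G$ are at most $6(1+h)k(W)W$.*

Computing these scores takes two robust evaluations and two occupancy calculations.

### 4.2 POLICY COMPARISON UNDER A SHARED LAW

Adding single-policy scores would give a bound in terms of the marginal widths, which can be far larger than $W$. The main theorem is relative to the sharp width of the contrast itself.

**Theorem 4 (Contrast width and audit gain).** *Under Assumption 1, there are scores $s_x\ge0$, depending only on the pre-audit model and the contrast, such that for every $A\subseteq\mathcal X$ and $\theta\in\Theta$,*

$$W-\sum_{x\in A}s_x\ \le\ W(A,\theta)\ \le\ \max_{\theta'\in\Theta}\sum_{x\notin A}g_x(\theta'). \tag{8}$$

*Moreover,*

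$$W\le\sum_xs_x\le\lambda(W)W,\qquad W\le G\le\lambda(W)W. \tag{9}$$

Cycles, repeated visits to ambiguous cells, and any number of policies are allowed. At $h=0$, both sides of (8) equal (1). For small $h$, both totals in (9) are within $5h$ of $W$. For every rectangular model, regardless of $\Gamma$ or coverage, they are $O\big(W\log^2(e/W)/(1-\gamma)\big)$.

## 5 Proposed Audit Design

We allow repeated and inexact audits. Each cell has a finite chain of nonempty compact convex sets

$$\Theta_x=\Theta_x^0\supseteq\Theta_x^1\supseteq\dots\supseteq\Theta_x^{m_x}.$$

Paying a known cost $\kappa_x>0$ reveals the next set. The sets are unknown in advance and do not depend on the order of audits. An exact audit has $m_x=1$ and a singleton $\Theta_x^1$.

Fix a finite family of contrasts, each with $\|a\|_1\le1$. For audit counts $n=(n_x)$, let $\overline W(n)$ be their largest width over $\prod_x\Theta_x^{n_x}$. The hindsight cost is

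$$\mathrm{OPT}_\varepsilon=\min\Big\{\sum_x\kappa_xn_x:\overline W(n)\le\varepsilon\Big\}.$$

**Algorithm 1** Sequential auditing by accumulated scores

1. Give every cell zero credit.
2. Choose a widest contrast in the current model and compute a valid score vector of least total.
3. Set the scores of exhausted cells to zero. Stop if no positive score remains.
4. Raise each cell's credit at rate $s_x$ until some cell $x$ holds credit $\kappa_x$.
5. Audit that cell once and reset its credit to zero. Keep all other credits and return to step 2.

**Proposition 5 (Cost guarantee).** *For all chains, all $\eta>0$, and all $\varepsilon\in(0,1]$ with $\mathrm{OPT}_\varepsilon<\infty$, Algorithm 1 reaches $\overline W\le(1+\eta)\varepsilon$ at cost at most (4). If the family consists of single-policy values, step 2 may use Proposition 3, and $\lambda(\varepsilon)$ is then replaced by $6(1+h)k(\varepsilon)$.*

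The algorithm uses neither $\varepsilon$ nor $\eta$. Controlling all pairwise comparisons at once does not increase the factor.

**From cells to sample sizes.** One step of a chain may represent one recovered record. In that case, take $\Theta_x^n$ to be $\Theta_x$ intersected with the first $n$ closed convex confidence sets for $\theta_x$. On the event that all these sets contain the truth, every reported interval contains its true contrast. Proposition 5 then compares the number of recovered records with the best allocation in hindsight for the same confidence sets.

## 6 Evidence of Sharpness

**Theorem 6 (Matching lower bounds).** *There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1)$, $\tau\in(0,1]$, $0<\eta\le1/24$, and $0<\varepsilon\le(2+1/h)^{-2}$. Put $\mu=1$ for single-policy values and $\mu=2$ for contrasts. In each case there is a model with unit-cost exact audits and $W=\varepsilon/(1-2\eta)$ such that:*

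1. *Both $G$ and the total of every valid score vector are at least $c(1+h)k(\varepsilon)^\mu W$.*
2. *For every randomized sequential design, some true parameter has $\mathrm{OPT}_\varepsilon=1$, while the expected cost of reaching width $(1+\eta)\varepsilon$ is at least $c(1+h)k(\varepsilon)^\mu/\eta$.*

In this range, the best possible ratios of audit cost to hindsight cost are therefore

$$\Theta\big((1+h)k(\varepsilon)/\eta\big)\ \text{ for one policy},\qquad \Theta\big((1+h)k(\varepsilon)^2/\eta\big)\ \text{ for contrasts}.$$

**Conclusion.** Exact additivity is the case $h=0$ of a bound that holds for all rectangular models. The loss grows linearly with the expected number of ambiguous transitions, and cancellation between policies adds one logarithmic factor.

## REFERENCES

Anonymous. Audited partial identification for off-policy evaluation under nonignorable feedback. Submission to ICLR 2027, 2026.

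A. Anshu, S. Ben-David, and S. Kundu. On query-to-communication lifting for adversary bounds. *CCC*, 2021.

P. Borwein and T. Erdélyi. Markov- and Bernstein-type inequalities for polynomials with restricted coefficients. *Ramanujan Journal*, 1, 1997.

M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. *Journal of Computer and System Sciences*, 64, 2002.

F. Cicalese and E. S. Laber. On the competitive ratio of evaluating priced functions. *Journal of the ACM*, 58, 2011.

K. Engelen, S. Junges, G. A. Pérez, and M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

L. Guerdan, A. Coston, K. Holstein, and S. Wu. Predictive performance comparison of decision policies under confounding. *ICML*, 2024.

T. Huffstutler, D. Miloschewsky, and S. Podder. A short proof of the Aaronson–Ambainis conjecture. arXiv:2611.12795, 2026.

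G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

R. Kulkarni and A. Tal. On fractional block sensitivity. *Chicago Journal of Theoretical Computer Science*, 2016.

S. Lovett and J. Zhang. Fractional certificates for bounded functions. *ITCS*, 2023.

T. Maringgele and J. Etesami. Optimal experiments for partial causal effect identification. arXiv:2605.06993, 2026.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53, 2005.

H. Wang, Y. Xu, W. Lu, and R. Song. Off-policy evaluation under nonignorable missing data. *ICML*, 2025.

Z. Wei, A. Qu, and R. Miao. Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random. arXiv:2606.20206, 2026.

## A Closest Methodological Boundaries

**Fractional certificates.** Valid scores are an analogue, for widths, of fractional certificates. Bounds quadratic in polynomial degree are due to Kulkarni & Tal (2016) and Anshu et al. (2021). Lovett & Zhang (2023) treat bounded real functions, and Huffstutler et al. (2026, Lemma 6) quote the bound $(\pi^2/4)\deg^2$ for polynomials from the Boolean cube to $[0,1]$. The case $h<1$ of Lemma 7 adapts this polynomial method.

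Truncating a discounted value at accuracy $W$ gives degree of order $(1+h)k$, so that method yields $(1+h)^2k^2$. The case $h\ge1$ of Lemma 7 removes one factor of $h$. Using complex growth bounds to improve Markov's inequality is classical; see Borwein & Erdélyi (1997).

**Priced information.** The spending rule in Algorithm 1 follows the balancing idea of Charikar et al. (2002) and the linear-programming approach of Cicalese & Laber (2011). Our contributions are the score bounds for MDP widths and the matching examples. The two-factor example in Section 1 is a special case of API's.

## B Proofs

### B.1 Two representations of the value

Subtracting Bellman equations gives the standard identity

$$V_j(\theta')-V_j(\theta)=\sum_xd_j^\theta(x)\big\{B_x(\theta',v_j^{\theta'})-B_x(\theta,v_j^{\theta'})\big\}. \tag{10}$$

Write $\partial T(\theta;\theta')$ for the derivative of $t\mapsto T(\theta+t(\theta'-\theta))$ at zero. By (10),

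$$\partial T(\theta;\theta')=\sum_x\{\psi_x^\theta(\theta'_x)-\psi_x^\theta(\theta_x)\}.$$

Choose $\theta'$ to maximize every $\psi_x^\theta$ and $\theta''$ to minimize every $\psi_x^\theta$. Rectangularity allows this, and

$$\sum_xg_x(\theta)=\partial T(\theta;\theta')-\partial T(\theta;\theta''). \tag{11}$$

For the second representation, run $\pi_j$ from $\nu$. At each visited cell $x$, independently choose one of three step types:

- with probability $1-\gamma$, stop and receive $r_x$;
- with probability $\gamma(1-\tau)$, move according to $P_x^0$;
- with probability $\gamma\tau$, move according to $\widetilde P_x$.

The expected payoff of this *rollout* is $V_j(\theta)$. Only the first and third types *consult* $\theta_x$. The number $Q$ of steps of the third type satisfies

$$\omega_q:=\Pr(Q=q)=(1-\beta)\beta^q,\qquad \beta=\frac h{1+h},\qquad \mathbb EQ=h.$$

Conditioning on $Q$ gives $T=\sum_q\omega_qT_q$, where the range of each $T_q$ has length at most one. When $h=0$, only $T_0$ occurs.

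Between consultations, the cell evolves by a fixed stochastic matrix. Hence $T_q$ is a polynomial of degree at most $q+1$ in $\theta$, and $T_0=\sum_xc_x^0r_x$ for fixed coefficients $c_x^0$.

A *packing at $\theta$* is a finite family $(\theta^i,A_i,w_i)$ in which $\theta^i\in\Theta$ agrees with $\theta$ outside $A_i$, $w_i\ge0$, and

$$\sum_{i:x\in A_i}w_i\le1\quad\text{for every }x.$$

For every packing at $\theta$ and every $\theta'\in\Theta$,

$$\sum_iw_i|T_q(\theta^i)-T_q(\theta)|\le q+1,\qquad |\partial T_q(\theta;\theta')|\le q+1. \tag{12}$$

For the first bound, couple the rollouts under $\theta$ and $\theta^i$ until a cell of $A_i$ is consulted. Their expected payoffs differ by at most the expected number of consultations of $A_i$ under $\theta$. Sum with weights $w_i|a_j|$, using that there are $q+1$ consultations in all.

For the second, realize $\theta+t(\theta'-\theta)$ by letting each consultation use $\theta'$ with probability $t$. The rollout then changes with probability at most $(q+1)t$.

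### B.2 Proof of Proposition 3

Fix $\theta$ and put $\alpha_x=B_x(\theta^+,v^+)-B_x(\theta,v^+)\ge0$. For $\theta'\in\Theta$ and $v^\theta\le v\le v^+$, equation (5) gives

$$\begin{aligned}
B_x(\theta',v)-B_x(\theta,v)&=B_x(\theta',v^+)-B_x(\theta,v^+)+\gamma\tau(\widetilde P_x-\widetilde P'_x)(v^+-v)\\
&\le\alpha_x+\gamma\tau\widetilde P_x(v^+-v^\theta).
\end{aligned} \tag{13}$$

Replacing every reward $r$ by $1-r$ gives the corresponding downward inequality. Taking $v=v^\theta$ in both shows that $g_x(\theta)\le s_x^\uparrow(\theta)+s_x^\downarrow(\theta)$.

Given an audit outcome on $A$, let $\theta^{\pm,A}$ be $\theta^\pm$ with that outcome substituted on $A$. Both completions remain feasible after the audit. The audit gain is therefore at most

$$\{T(\theta^+)-T(\theta^{+,A})\}+\{T(\theta^{-,A})-T(\theta^-)\}. \tag{14}$$

Apply (10) and (13) with base point $\theta^-$. Since every value function lies between $v^-$ and $v^+$, the second bracket is at most $\sum_{x\in A}s_x^\uparrow(\theta^-)$. Symmetrically, the first is at most $\sum_{x\in A}s_x^\downarrow(\theta^+)$. This proves validity.

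It remains to bound the totals. The function $v^+-v^\theta$ is the value function of the rewards $\alpha$ under the transitions of $\theta$. Let $X_*$ be the cell where the rollout under $\theta$ stops. Then

$$\sum_xd^\theta(x)\alpha_x=\mathbb E\alpha_{X_*}\le W.$$

Conditionally on arriving at state $s$, the expectation of $\alpha_{X_*}$ is $(1-\gamma)(v^+-v^\theta)(s)\le1$. Summing over steps of the third type gives

$$\sum_xd^\theta(x)\gamma\tau\widetilde P_x(v^+-v^\theta)=\sum_{q\ge1}\mathbb E[\alpha_{X_*}\mathbf 1\{Q\ge q\}]\le\sum_{q\ge1}\min\{W,\beta^q\}.$$

Let $D$ be the least positive integer with $\beta^D\le W$. The last two displays give $\sum_xs_x^\uparrow(\theta)\le(D+1+h)W$.

If $h=0$, then $D=1$. Otherwise $D\le1+\log(1/W)/\log(1+1/h)$. For $h<1$ we have $2\log(1+1/h)\ge\log(2+1/h)$. For $h\ge1$ we have $\log(1+1/h)\ge1/(1+h)$ and $\log(2+1/h)<2$. Consequently,

$$D\le2k(W)\ \text{ if }h<1,\qquad D\le2(1+h)k(W)\ \text{ always}. \tag{15}$$

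Thus $\sum_xs_x^\uparrow(\theta)\le3(1+h)k(W)W$. The same bound holds for $s^\downarrow$, and both claims follow. ∎

### B.3 The packing inequality

**Lemma 7.** *For every $\theta\in\Theta$, every packing at $\theta$, and every $\theta'\in\Theta$, both*

$$\Big|\sum_iw_i\{T(\theta^i)-T(\theta)\}\Big|\quad\text{and}\quad|\partial T(\theta;\theta')|$$

*are at most $44(1+h)k(W)^2W$.*

*Proof.* Write $k=k(W)$.

**Case $h\ge1$.** For $t\ge0$, activate each index $i$ independently with probability $1-e^{-tw_i}$. Give cell $x$ the parameter $\theta_x^i$ of the smallest active $i$ with $x\in A_i$. If there is none, keep $\theta_x$. The resulting random parameter $\boldsymbol\theta$ belongs to $\Theta$. Therefore $f(t)=\mathbb ET(\boldsymbol\theta)-T(\theta)$ satisfies

$$|f(t)|\le W\quad(t\ge0),\qquad f'(0)=\sum_iw_i\{T(\theta^i)-T(\theta)\}.$$

Each $f_q(t)=\mathbb ET_q(\boldsymbol\theta)$ is a finite sum of exponentials and so extends to an entire function. We claim that

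$$|f_q(t)|\le\exp\{(q+1)(|t|-\operatorname{Re}t)\}\quad(t\in\mathbb C). \tag{16}$$

Fix the policy, a sequence of step types with $Q=q$, and the uniform random variables used to draw states and actions. The rollout becomes a deterministic decision tree on the activation indicators. A consultation of $x$ reads all previously unread indicators with $x\in A_i$.

The expected payoff is a sum over leaves. Each leaf's payoff lies in $[0,1]$ and is weighted by a product of factors $e^{-tw_i}$ or $1-e^{-tw_i}$. For complex $t$,

$$|e^{-tw_i}|+|1-e^{-tw_i}|=|e^{-tw_i}|\,(1+|e^{tw_i}-1|)\le e^{w_i(|t|-\operatorname{Re}t)}.$$

The indicators read at one consultation have total weight at most one. Hence the absolute branch weights at that consultation sum to at most $e^{|t|-\operatorname{Re}t}$. Induction over the $q+1$ consultations bounds the sum of absolute leaf weights by the right side of (16). Averaging over the fixed randomness and using $\|a\|_1\le1$ proves the claim.

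It follows that $f=\sum_q\omega_qf_q-T(\theta)$ is holomorphic where $|t|-\operatorname{Re}t<\log(1+1/h)$. Put $\delta=\log(1+1/(2h))\ge1/(3h)$. On the region $|t|-\operatorname{Re}t\le\delta$,

$$|f(t)|\le1+\mathbb Ee^{\delta(Q+1)}=1+\frac{e^\delta}{1-h(e^\delta-1)}\le4.$$

Now set $F(z)=f(z^2)$. Since $|z^2|-\operatorname{Re}z^2=2(\operatorname{Im}z)^2$, the function $F$ is bounded by $4$ on the strip $|\operatorname{Im}z|\le y_0:=\sqrt{\delta/2}$. It is bounded by $W$ on the real axis. Hadamard's three-lines theorem, applied to each half of the strip, gives

$$|F(z)|\le W(4/W)^{|\operatorname{Im}z|/y_0}.$$

Thus $|F|\le eW$ on the circle $|z|=y_0/\log(4/W)$, which lies inside the strip. The coefficient of $z^2$ in $F$ is $f'(0)$. Cauchy's estimate and $\log(4/W)\le k\log4$ yield

$$|f'(0)|\le\frac{2e}{\delta}\,W\log^2(4/W)\le6e(\log4)^2\,hk^2W\le32hk^2W.$$

For the derivative bound, take instead $f(t)=T(\theta+(1-e^{-t})(\theta'-\theta))-T(\theta)$. This corresponds to giving each consultation a fresh indicator of weight one, which selects $\theta'$ when active. The proof of (16) and all later steps apply unchanged, and $f'(0)=\partial T(\theta;\theta')$.

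**Case $h<1$.** Take $D\le2k$ from (15), and put

$$H(\cdot)=\sum_{q<D}\omega_q\{T_q(\cdot)-T_q(\theta)\}.$$

This polynomial has degree at most $D$, and $|H|\le W+\beta^D\le2W$ on $\Theta$. By (12), the omitted terms contribute at most

$$\sum_{q\ge D}\omega_q(q+1)=\beta^D(D+1+h)\le(D+2)W$$

to either quantity in the lemma.

Markov's inequality states that a real polynomial $R$ of degree $n$ satisfies $|R'(0)|\le2n^2\max_{[0,1]}|R|$. It immediately gives $|\partial H(\theta;\theta')|\le4D^2W$.

For the packing, approximation from below lets us assume that the weights are rational. Let $m$ be a common denominator, and replace index $i$ by $mw_i$ copies. Each cell then lies in at most $m$ of the copied sets. With $C_\ell$ the Chebyshev polynomial of degree $\ell=\lceil\pi\sqrt m/2\rceil$, define

$$\varphi(y)=\tfrac12\Big\{1-C_\ell\Big(1-2y\sin^2\frac{\pi}{2\ell}\Big)\Big\}.$$

Then $\varphi(0)=0$, $\varphi(1)=1$, and $0\le\varphi\le1$ on $[0,m]$. In particular, $\varphi(y)/y$ is a polynomial.

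For binary variables $y_i$ indexed by the copies, put $Y_x=\sum_{i:x\in A_i}y_i$ and

$$\theta_x(y)=\theta_x+\frac{\varphi(Y_x)}{Y_x}\sum_{i:x\in A_i}y_i(\theta_x^i-\theta_x).$$

This is a convex combination of points of $\Theta_x$ and has degree at most $\ell$ in $y$. If only copy $i$ is active, then $\theta(y)=\theta^i$.

Let the $y_i$ be independent Bernoulli$(p)$ variables. The polynomial $R(p)=\mathbb EH(\theta(y))$ has degree at most $D\ell$ and is bounded by $2W$ on $[0,1]$. In terms of the original indices, $R'(0)=m\sum_iw_iH(\theta^i)$. Markov's inequality gives

$$\Big|\sum_iw_iH(\theta^i)\Big|\le4D^2W\ell^2/m.$$

Letting $m\to\infty$ through common denominators turns the right side into $\pi^2D^2W$. Both quantities in the lemma are therefore at most $(\pi^2D^2+D+2)W\le44k^2W$. ∎

### B.4 Proof of Theorem 4 and Corollary 1

**Local widths.** Take two completions that agree on $A$ and integrate the derivative of $T$ along the segment between them. At a point $\theta'$ of the segment, its absolute value is at most $\sum_{x\notin A}g_x(\theta')$. This proves the upper bound in (8), and $A=\varnothing$ gives $W\le G$.

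Equation (11) and Lemma 7 give $G\le88(1+h)k(W)^2W$.

For the other bound in $\lambda$, let $\Delta_x$ be the length of the range of $r_x$ on $\Theta_x$. Comparing ranges in $\omega_0T_0=T-\sum_{q\ge1}\omega_qT_q$ gives

$$\omega_0\sum_x|c_x^0|\Delta_x\le W+\beta. \tag{17}$$

This bounds the contribution of $q=0$ to (11). By (12), the other terms contribute at most $2\sum_{q\ge1}\omega_q(q+1)=2(h+\beta)$. Since $\beta\le h$, we obtain $G\le W+5h$.

**Scores.** Put $\operatorname{gain}(A)=\sup_\theta\{W-W(A,\theta)\}$. By finite linear-programming duality, the least total of a valid vector equals

$$\max\Big\{\sum_{A\ne\varnothing}w_A\operatorname{gain}(A):\ w\ge0,\ \sum_{A\ni x}w_A\le1\text{ for all }x\Big\}. \tag{18}$$

Fix feasible weights and an arbitrary outcome for each $A$. Let $\theta^+$ maximize $T$ and $\theta^-$ minimize it. The gain from each outcome is at most (14), since that bound used only rectangularity.

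The families $(\theta^{\pm,A},A,w_A)$ are packings at $\theta^\pm$. Two applications of Lemma 7 bound the weighted sum of (14) by $88(1+h)k(W)^2W$.

Alternatively, expand (14) in $q$. The audit outcome cancels from the term $q=0$, which equals $\omega_0\sum_{x\in A}c_x^0(r_x^+-r_x^-)$. Its weighted sum is at most $W+\beta$ by (17). The remaining terms contribute at most $2(h+\beta)$ by (12), for a total of at most $W+5h$.

Taking suprema over the outcomes bounds (18) by $\lambda(W)W$. This proves the theorem.

**Observed transitions.** If $h=0$, then $\lambda=1$, so $W=G=\sum_x|c_x|\Delta_x$. Applying this identity to the model left after an audit gives (1). Validity for singletons forces $s_x\ge|c_x|\Delta_x$. Since the scores total $W$, equality holds in every cell. ∎

### B.5 Proof of Proposition 5 and Corollary 2

Let $n^*$ attain $\mathrm{OPT}_\varepsilon$. Consider an iteration with counts $n$ and width $W=\overline W(n)>(1+\eta)\varepsilon$. Put $A=\{x:n_x<n_x^*\}$.

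Fix each cell of $A$ at a point of $\Theta_x^{n_x^*}$. The resulting model is contained in $\prod_x\Theta_x^{n_x^*}$, so the chosen contrast has width at most $\varepsilon$ on it. By validity,

$$\sum_{x\in A}s_x\ge W-\varepsilon\ge\frac{\eta}{1+\eta}W.$$

No cell of $A$ is exhausted, so the algorithm does not stop. Also $\sum_xs_x\le\lambda(W)W\le\lambda(\varepsilon)W$. Thus at least the fraction $\eta/\{(1+\eta)\lambda(\varepsilon)\}$ of the credit issued in this iteration goes to $A$.

Over the whole run, cell $x$ receives at most $\kappa_xn_x^*$ credit while $n_x<n_x^*$. The total credit issued before the target is reached is therefore at most (4). Every audit is paid from credit, and the chains are finite, so the target is reached within that cost.

Proposition 3 gives the single-policy version in the same way. Corollary 2 is the case of one contrast and exact audits. ∎

### B.6 Proof of Theorem 6

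Write $k=k(\varepsilon)\ge3$ and $W=\varepsilon/(1-2\eta)\le2\varepsilon$.

**A common reduction.** We construct models with $N$ *risky cells*, having parameters $p_x\in[0,1]$, and $M=\lceil N/\eta\rceil$ *reward cells*, having means in $[0,1]$. All other rewards are zero. With $\bar r$ the average reward mean, the target will be $T=W\bar r f(p)$, where

$$0\le f\le1,\qquad f(0)=1,\qquad f(p)\le1-2\eta\ \text{ whenever some }p_x=1. \tag{19}$$

The initial width is $W$. Finding a risky cell with $p_x=1$ leaves width at most $\varepsilon$. Every valid vector therefore has total at least $2\eta NW$.

Let the true rewards be zero. Set one uniformly chosen $p_x$ to one and all others to zero, so that $\mathrm{OPT}_\varepsilon=1$. Until that cell is found, every audit returns zero. The first $j\le N$ audits thus miss it with probability at least $1-j/N$. On that event $p=0$ remains feasible, and the width is at least

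$$W(1-j/M)\ge W(1-\eta)>(1+\eta)\varepsilon.$$

The expected cost is consequently at least $N/2$ for some position of the special cell. It now suffices to obtain (19) with $N=\Omega((1+h)k^\mu/\eta)$ and to verify the bound on $G$.

**One policy.** Use $d=\lfloor k-2\rfloor\ge k/4$ stages in series. Each stage is a state with $N_0=\lfloor(1+h)/(24\eta)\rfloor\ge1$ risky actions. Let $\bar p$ be their average parameter, and let $\sigma(\bar p)$ be the expected discount accumulated in passing the stage, counted as zero if it is never passed.

- If $h<1$, the policy picks a risky action uniformly. It advances with probability $\tau(1-p_x)$ and otherwise stays. Then
$$\sigma(\bar p)=\frac{h(1-\bar p)}{1+h(1-\bar p)}.$$
- If $h\ge1$, the policy takes a known advancing action with probability $1-\gamma$, and otherwise a uniform risky action. A risky action enters a zero-reward sink with probability $\tau p_x$ and otherwise stays. Then
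$$\sigma(\bar p)=\frac{\gamma}{1+\gamma+\gamma h\bar p}.$$

In the first case $\sigma(\bar p)/\sigma(0)\le1-\bar p/2$. In the second, $\gamma\ge\beta\ge1/2$, so the ratio is at most $1/(1+h\bar p/3)$. In both cases,

$$\sigma(0)\ge\frac1{2+1/h},\qquad \frac{\sigma(\bar p)}{\sigma(0)}\le\frac1{1+(1+h)\bar p/6}. \tag{20}$$

Since $\varepsilon=(2+1/h)^{1-k}$, we have $\sigma(0)^d\ge2\varepsilon\ge W$.

After the last stage comes an absorbing state. There the policy takes a uniform reward action with probability $W/\sigma(0)^d$, and a zero-reward action otherwise. Its value is $W\bar rf(p)$, where $f$ is the product of the $d$ ratios in (20).

If some $p_x=1$, one ratio is at most $1/(1+4\eta)\le1-2\eta$. Thus (19) holds with $N=dN_0\ge(1+h)k/(192\eta)$. Finally, set $\bar r=1$ and raise all $p_x$ together from zero. By (20), the derivative has magnitude at least $Wd(1+h)/6$, so $G\ge Wd(1+h)/6$.

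**Contrasts.** If $k<43$, the preceding model suffices after decreasing $c$. Otherwise put $d=\lfloor(k-1)/21\rfloor$, so that $d\ge2$ and $d\ge k/43$. Let

$$N=\lfloor(1+h)d^2/(40\eta)\rfloor.$$

The model has one initial state and a zero-reward sink. Reward actions return to the initial state. Risky action $x$ enters the sink with probability $\tau p_x$ and otherwise returns.

For $j=1,\dots,2d$, policy $j$ takes a uniform reward action with probability $b_j=1/4+j/(8d)$, and a uniform risky action otherwise. Let $\bar p$ be the average of all risky parameters, and set $u=h\bar p/(1+h\bar p)\in[0,\beta]$. Then

$$V_j=\frac{b_j\bar r}{1+(1-b_j)h\bar p}=b_j\bar r\,\frac{1-u}{1-b_ju}.$$

We use the Fejér polynomial of degree $d-1$,

$$E(v)=\frac{1-C_d(1-2v)}{2d^2v},\qquad E(\sin^2\phi)=\frac{\sin^2d\phi}{d^2\sin^2\phi}.$$

For $0\le\phi\le\pi/(2d)$, the inequality $\sin y\ge2y/\pi$ on $[0,\pi/2]$ gives

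$$1-E(\sin^2\phi)=\frac2{d^2}\sum_{i,j=1}^d\sin^2((i-j)\phi)\ge\frac{4(d^2-1)\phi^2}{3\pi^2}\ge\frac{d^2\sin^2\phi}{10}.$$

For $\pi/(2d)\le\phi\le\pi/2$, we have $d\sin\phi\ge\sqrt2$ and hence $E\le1/2$. Therefore $E(0)=1$ and

$$0\le E(v)\le1-\min\{1/2,\ d^2v/10\}\quad(0\le v\le1).$$

Define

$$f=E(u/\beta)\,\frac{(1-u)^d}{\prod_{j=1}^{2d}(1-b_ju)}.$$

Because $b_j\le1/2$ and $(1-u/2)^2\ge1-u$, we have $0\le f\le E(u/\beta)$. If some $p_x=1$, then

$$\frac u\beta\ge\frac{1+h}{N+h}\ge\frac{20\eta}{d^2}.$$

Hence (19) holds.

It remains to realize $W\bar rf$ as a normalized contrast. The rational function $f/(1-u)$ has numerator degree at most $2d-2$, so partial fractions give

$$f=\sum_j\zeta_j\frac{1-u}{1-b_ju},\qquad \zeta_j=\frac{E(1/(\beta b_j))\,(1-1/b_j)^{d-1}}{\prod_{i\ne j}(1-b_i/b_j)}.$$

Thus $a_j=W\zeta_j/b_j$ yields $T=W\bar rf$.

For $v\ge1$ we have $|E(v)|\le(4v)^d$. The numerator of $\zeta_j$ is therefore at most $(48/\beta)^d$ in absolute value. Since $|1-b_i/b_j|\ge|i-j|/(4d)$,

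$$\sum_j\prod_{i\ne j}|1-b_i/b_j|^{-1}\le\sum_j\frac{(4d)^{2d-1}}{(j-1)!\,(2d-j)!}=\frac{(8d)^{2d-1}}{(2d-1)!}\le e^{8d}.$$

Using $d\ge2$ and $192e^8<2^{20}$, we conclude that

$$\|a\|_1\le8\varepsilon(48e^8/\beta)^d\le\tfrac12\varepsilon(192e^8/\beta)^d\le\tfrac12\varepsilon(2+1/h)^{21d}\le\tfrac12.$$

Finally, set $\bar r=1$ and raise all $p_x$ together from $0$ to $1/N$. The contrast falls by at least $2\eta W$, so the mean value theorem gives $G\ge2\eta NW$. As $N\ge(1+h)d^2/(80\eta)$ and $d\ge k/43$, all claims follow. ∎

## C Assumption Scope and Limitations

**Computation.** For contrasts, the guarantees concern audit cost. We do not give a polynomial-time method for computing the sharp width or the least valid scores. The single-policy scores are explicit.

**What is sharp.** Theorem 6 establishes optimal orders over all models with given $\gamma$ and $\tau$. We have not optimized the numerical constants. The ambiguous transitions in the examples have two outcomes and arise from API's model as $\Gamma\to\infty$, so a fixed small $\Gamma$ may permit better bounds.

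The contrast example uses $O(k)$ stationary policies. After adding a policy of value zero, it is half the difference between two mixtures of stationary policies. For exactly two stationary policies, our results leave the score factor between the orders $(1+h)k$ and $(1+h)k^2$.
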